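\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Far}{\mathsf{Far}}
\newcommand{\Ne}{\mathsf{Ne}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rs}{\rightsquigarrow}
\newcommand{\ov}{\overline}
\newcommand{\EXP}{\textsc{ExpTime}}
\newcommand{\PSP}{\textsc{PSpace}}

\title{Automata augmented with spatial constraints over digital spaces:
the emptiness problem is \EXP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

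\begin{document}
\maketitle

\begin{abstract}
This work studies tree automata augmented with spatial constraints when space is digital. A digital space is an infinite, connected, locally finite graph, such as the pixel plane, and a region is a nonempty set of its cells. The constraints may use the RCC8 relations, comparisons of distances with constants written in unary, and a predicate for boundedness. We show that the emptiness problem of alternating parity automata with such constraints is \EXP-complete on trees and \PSP-complete on words. The same bounds hold for nondeterministic B\"uchi automata. The answer does not depend on the digital space, and a nonempty automaton has an accepting regular run of at most exponential size. The known exponential time procedures for RCC8 rely on compactness or on an extension property, and digital spaces have neither. Adding a predicate that expresses exact dilation makes the problem undecidable.

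\medskip\noindent
{\bf Keywords:} B\"uchi automata, Alternating automata, Qualitative spatial constraints, Digital topology, Emptiness problem, Regular runs.
\end{abstract}

\section{Introduction}

Our goal is to decide the emptiness problem of automata with RCC8 constraints when regions are made of pixels.

Isli \cite{Isli} studied B\"uchi tree automata with spatial constraints, interpreting RCC8 over the regions of a topological space. His main result is a polynomial space emptiness algorithm for the nondeterministic automata. That result needs correcting: the problem is \EXP-hard, and the algorithm rejects some nonempty automata (Remark \ref{isli}).

For regions of the Euclidean plane, the problem is now well understood. Lutz and Mili\v{c}i\'c \cite{LM} proved decidability for description logics with $\omega$-admissible concrete domains, RCC8 among them. Borgwardt, De Bortoli and Koopmann \cite{BDK} obtained an \EXP\ bound, and Demri and Gu \cite{DG} proved that bound for the emptiness of constraint tree automata. These results assume either compactness (a countable set of constraints is satisfiable if its finite subsets are) or that partial solutions can always be extended. Both assumptions fail for pixel regions. Outside this setting, the best understood domain is the ordered integers, for which decidability \cite{DD,CKL} and \EXP\ bounds \cite{LOS,DQ} are known.

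Our first result (Theorem \ref{realisation}) identifies three infinite patterns, called ladders, which cannot occur among digital regions. It shows that every regular, locally consistent description of an input tree that avoids them can be realised in every infinite, connected, locally finite graph.

The second and main result (Theorems \ref{regular} and \ref{main}) is that, over any such graph, emptiness of alternating parity automata with RCC8, boundedness and unary-coded distance constraints is \EXP-complete, and \PSP-complete on words. In particular, this settles Isli's emptiness problem when the topological space is the digital (Khalimsky) plane. We know of no earlier proof that this case is decidable. The natural numbers with their order are a special case (Remark \ref{naturals}). The main additional difficulty is that infinitely many overlaps and contacts may have to share the finitely many cells of one bounded region.

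Several ideas come from earlier work. The use of an $\omega$-regular necessary condition that is sufficient on regular models follows the work on integers \cite{DD,LOS,DQ}, and our third kind of ladder is the analogue of the condition used there. Witnessing each contact in a small separate piece of space is familiar from canonical models of RCC8 \cite{Renz,GKKWZ}. Cliques are analysed through combs in work on automatic structures \cite{BGLZ}. To pass from cliques to colourings, we use a theorem of Dvo\v{r}\'ak and Kr\'al' \cite{DK}.

\section{Concrete domain}

\begin{definition}[digital space]
A digital space is an infinite connected undirected graph $G=(V,E)$ in which every vertex has finite degree. Its vertices are called cells, and $\dist$ is the graph distance. A region is a nonempty subset of $V$. For $X\subseteq V$ and $j\geq0$, we write $X^{+j}$ for the set of cells at distance at most $j$ from some cell of $X$.
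\end{definition}

We will use the following elementary properties. First, $(X^{+i})^{+j}=X^{+(i+j)}$, and $X^{+j}$ is finite if $X$ is. Second, if $X\neq\emptyset$, then every finite set of cells is contained in some $X^{+j}$. Hence $X^{+1}\subseteq X$ only for $X=\emptyset$ and $X=V$. Third, for every cell and every $j$, there is a cell at distance exactly $j$ from it.

\begin{definition}[digital concrete domain]
The objects of the concrete domain $D_G$ are the regions of $G$. Its predicates are the Boolean combinations of the following basic predicates, where $j\geq0$ is written in unary:
\[
\In_j(X,Y):\ X^{+j}\subseteq Y,\qquad
\Far_j(X,Y):\ X^{+j}\cap Y=\emptyset,\qquad
\Fin(X):\ X\text{ is finite}.
\]
\end{definition}

Thus $\Far_j$ says that the distance between two regions exceeds $j$, and $\Fin$ says that a region is bounded. Write $\rel{PP}(X,Y)$ for $\In_0(X,Y)\wedge\neg\In_0(Y,X)$. The RCC8 relations of a discrete space (see Galton \cite{Galton}) are
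\begin{align*}
\rel{DC}&=\Far_1, & \rel{EC}&=\Far_0\wedge\neg\Far_1,\\
\rel{NTPP}&=\rel{PP}\wedge\In_1, & \rel{TPP}&=\rel{PP}\wedge\neg\In_1,
\end{align*}
the converses of the last two, equality $\rel{EQ}$, and $\rel{PO}$ (the regions meet and neither contains the other). All of them are predicates of $D_G$.

The pixel plane has the unit squares of the integer grid as cells, two being adjacent if they share a side or a corner. There the relations above are the usual topological ones between unions of closed squares. They are also the topological relations in the Khalimsky plane, whose points are the open squares, open sides and corners of the grid. Indeed, the squares are isolated and dense in that space, so its regular closed sets are exactly the closures of sets of squares.

\begin{example}\label{examples}
Each of the following systems, with $i$ ranging over $\mathbb N$, is satisfiable in the Euclidean plane (reading $\Fin$ as ``bounded'') but in no digital space.
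\begin{enumerate}
\item $\rel{NTPP}(X_i,X_{i+1})$ and $\rel{DC}(X_i,Y)$. Here $X_i\supseteq X_0^{+i}$, so $X_i$ eventually meets $Y$.
\item $\Fin(Z)$, $\rel{TPP}(X_i,X_{i+1})$, $\rel{TPP}(Y_i,X_{i+1})$, $\rel{DC}(Y_i,X_i)$ and $\rel{PO}(Y_i,Z)$. Here the $Y_i$ are pairwise disjoint, and each needs a cell of $Z$.
\end{enumerate}
\end{example}

Every finite part of the first system is satisfiable in $G$, so compactness fails. Partial solutions need not extend either: for a finite region $X$, no $Y$ satisfies $\rel{NTPP}(X,Y)$ and $\rel{NTPP}(Y,X^{+1})$. The second system shows that it is not enough to look, as one does for integers, for long chains trapped between two values.

\section{Alternating automata}

Let $K=\{d_1,\ldots,d_k\}$, $k\geq1$, be a set of directions, $N_P$ a finite set of primitive concepts, and $N_{cF}$ a finite nonempty set of concrete features. Nodes are words $v\in K^*$, and $|v|$ is the depth of $v$. The \emph{tree path} between two nodes is the unique simple path joining them.

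\begin{definition}[input tree]
A variable is a word $vg$, with $v\in K^*$ and $g\in N_{cF}$. It stands for the feature $g$ at the node $v$. An input tree over $G$ assigns a subset of $N_P$ to every node and a region of $G$ to every variable.
\end{definition}

A word $u\in K^*N_{cF}$ can also be used as a relative address. It is then called a \emph{chain}, and at the node $v$ it refers to the variable $vu$. A \emph{test} is a primitive concept, a basic predicate applied to chains, or the negation of either. A \emph{move} is a pair consisting of a direction and a state.

\begin{definition}[alternating automaton]
An alternating parity automaton is a tuple $A=(Q,\delta,q_0,\pi)$. Here $Q$ is a finite set of states, $q_0\in Q$ is the initial state, $\pi:Q\to\mathbb N$ gives priorities, and each $\delta(q)$ is built from tests, moves, true and false with $\wedge$ and $\vee$.

The automaton is B\"uchi if its priorities are in $\{1,2\}$. It is nondeterministic if each $\delta(q)$ is a disjunction of conjunctions, each containing exactly one move per direction.
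\end{definition}

Any predicate of $D_G$ can be used in $\delta$, by pushing negations inwards. The size $n$ of $A$ is the length of its description, including $K$, $N_P$ and $N_{cF}$.

\begin{definition}[run]\label{run}
A run of $A$ on an input tree gives each node $v$ a set $Q_v\subseteq Q$ and, for each $q\in Q_v$, a set $S_v(q)$ of tests and moves occurring in $\delta(q)$, such that:
\begin{enumerate}
\item $q_0\in Q_\epsilon$, and making the members of $S_v(q)$ true satisfies $\delta(q)$;
\item if $(d,q')\in S_v(q)$, then $q'\in Q_{vd}$;
\item every test in $S_v(q)$ holds at $v$.
\end{enumerate}
A trace starts at $(\epsilon,q_0)$ and proceeds from $(v,q)$ to some $(vd,q')$ with $(d,q')\in S_v(q)$. The run is accepting if, on every infinite trace, the largest priority seen infinitely often is even. We write $L_G(A)$ for the set of input trees over $G$ that have an accepting run.
\end{definition}

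These are the uniform runs of \cite{Isli}. Letting the choices depend on histories gives the same language, by positional determinacy of parity games \cite{EJ,Zielonka}. A labelled tree, and in particular a run, is called \emph{regular} if it has finitely many distinct subtrees.

\section{Diagram trees: replacing regions with finite labels}

Fix $A$. Let $U$ consist of the concrete features and all nonempty suffixes of the chains in $\delta$. Let $J$ be the maximum of $1$ and the subscripts of the basic predicates in $\delta$.

A \emph{term} is a variable $x$ (positive) or its formal complement $\ov x$ (negative), with $\ov{\ov x}=x$. Under an assignment of regions, $\ov x$ denotes the complement in $V$ of the value of $x$. The \emph{bag} of a node $v$ is
\[
B_v=\{vu,\ \ov{vu}:u\in U\}.
\]
The \emph{addresses} of $vu$ and $\ov{vu}$ in this bag are $u$ and $\ov u$, so there are $2|U|$ addresses. Since $U$ is closed under nonempty suffixes, the nodes whose bags contain a given term form a nonempty path.

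We record three kinds of \emph{facts} about the terms of a bag, where $0\leq j\leq J$:
\begin{itemize}
\item An \emph{arrow} $\ell\to_jm$, of weight $j$, means $\ell^{+j}\subseteq m$. Arrows from a negative term to a positive term are not considered.
\item $\Fin(x)$, for a variable $x$, means that $x$ is finite.
\item $\M_j(\ell,m,z)$ means that $G$ has a walk of length at most $j$ from a cell of $\ell$ to a cell of $m$, all of whose cells lie in $z^{+J}$.
\end{itemize}
We abbreviate $\M_0(\ell,\ell,\ell)$ to $\Ne(\ell)$, which means that $\ell$ is nonempty. The constraints $\In_j(x,y)$ and $\Far_j(x,y)$ are the arrows $x\to_jy$ and $x\to_j\ov y$. For $\sigma,\tau\in\{1,2\}$, put $e_j(\sigma,\tau)=0$ if $\sigma=\tau$, and $e_j(\sigma,\tau)=j$ otherwise.

\begin{definition}[diagram]
Given a set of facts on $B_v$, a demand at $v$ is a tuple $(v,\ell_1,\ell_2,j)$ such that $\ell_1,\ell_2\in B_v$, $\ell_1$ is positive, $0\leq j\leq J$, and the arrow $\ell_1\to_j\ov{\ell_2}$ is absent. Its ends are $\ell_1,\ell_2$, and its length is $j$. The set of facts is a diagram if it obeys the following rules.
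\begin{enumerate}
\item[(R1)] All arrows $\ell\to_0\ell$ are present. If $\ell\to_jm$, then $\ov m\to_j\ov\ell$. If $\ell\to_im$ and $m\to_j\ell'$, then $\ell\to_r\ell'$ for all $0\leq r\leq\min(i+j,J)$.
\item[(R2)] For variables $x,y$: the arrow $x\to_0\ov x$ is absent; if $x\to_0y$ and $\Fin(y)$, then $\Fin(x)$; and if $\Fin(x)$ or $\Ne(\ov x)$, then $x\to_1x$ is absent.
\item[(R3)] If $\M_j(\ell,m,z)$, then $\M_j(m,\ell,z)$. If moreover $\ell\to_i\ell'$ with $i\leq j$, and $z\to_0z'$, then $\M_{j-i}(\ell',m,z')$.
\item[(R4)] For every demand $(v,\ell_1,\ell_2,j)$ and all $\sigma,\tau,\rho\in\{1,2\}$, the fact $\M_{e_j(\sigma,\tau)}(\ell_\sigma,\ell_\tau,\ell_\rho)$ is present.
\end{enumerate}
\end{definition}

A demand asks for a cell of $\ell_1$ and a cell of $\ell_2$ at distance at most $j$. Note that (R1) allows the weight of an arrow to be lowered.

\begin{definition}[diagram tree]
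A diagram tree gives a diagram to each node, so that a node and its child agree on all facts whose terms lie in both bags. An assignment of regions realises the diagram tree if, at every node, the arrows and the $\Fin$ facts that are present are exactly those that are true.
\end{definition}

The $\M$ facts are auxiliary, and a realisation need not respect them. Writing terms by their addresses, we regard a diagram tree as a tree over a finite alphabet.

The true facts of any assignment of regions form a diagram tree. Rules (R1) and (R2) follow from the elementary properties of digital spaces. For (R3), reverse the walk, or delete its first $i$ steps (all its steps if it has fewer). For (R4), take a shortest walk between two cells that meet the demand. It stays within distance $J$ of both cells.

In a diagram tree, let $W(\ell,m)$ be the supremum of the total weights of the directed paths from $\ell$ to $m$, using arrows from all the diagrams. It is $-\infty$ if there is no path, and it may be $+\infty$. We write $\ell\rs m$ if $W(\ell,m)\geq0$. We have
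\[
W(\ell,m)=W(\ov m,\ov\ell),\qquad
W(\ell,\ell')\geq W(\ell,m)+W(m,\ell')\quad\text{if }\ell\rs m\rs\ell'.
\]
No path leads from a negative term to a positive term.

\begin{lemma}[threads]\label{threads}
Let $v_0,\ldots,v_s$ be a tree path, $\ell\in B_{v_0}$, $m\in B_{v_s}$, and $0\leq j\leq J$. Then $W(\ell,m)\geq j$ if and only if there are arrows
\[
\ell=\ell_0\to_{j_0}\ell_1\to_{j_1}\cdots\to_{j_s}\ell_{s+1}=m
\]
of total weight $j$, where $\ell_i\to_{j_i}\ell_{i+1}$ belongs to the diagram at $v_i$. We call such a sequence a thread. In particular, for two terms of one bag, $W(\ell,m)\geq j$ if and only if $\ell\to_jm$ is in its diagram.
\end{lemma}
\begin{pf}
A thread is a path, which gives one direction. Conversely, take a path of weight at least $j$, and lower its weights so that the total is $j$. The nodes whose bags contain a given term are connected. By inserting arrows $z\to_0z$, we can therefore arrange that the first arrow comes from $v_0$, the last from $v_s$, and consecutive arrows from equal or adjacent nodes.

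Take such a sequence with as few arrows as possible. Two consecutive arrows cannot come from the same node, since (R1) would compose them. If three consecutive arrows came from nodes $v,v',v$, the middle one would have both its terms in $B_v\cap B_{v'}$. It would then belong to the diagram at $v$, and again we could compose. So the sequence of nodes never pauses or backtracks, and it is the tree path.
\end{pf}

Whether $\Fin(x)$ or $\Ne(\ell)$ is present does not depend on the bag in which we look, again because the relevant nodes are connected.

\begin{lemma}[transport]\label{transport}
\begin{enumerate}
\item Suppose that $\M_j(\ell,m,z)$ is present at $v$, and let $\ell',m',z'\in B_{v'}$. If $W(\ell,\ell')\geq\alpha$, $W(m,m')\geq\beta$ and $z\rs z'$, where $\alpha,\beta\geq0$ and $\alpha+\beta\leq j$, then $\M_{j-\alpha-\beta}(\ell',m',z')$ is present at $v'$.
\item If $\Ne(\ell)$ and $\ell\rs m$, then $\Ne(m)$. If $\ell\rs x$ and $\Fin(x)$, then $\ell$ is positive and $\Fin(\ell)$.
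\end{enumerate}
\end{lemma}
\begin{pf}
For the first item, take three threads from $v$ to $v'$, of weights $\alpha$, $\beta$ and $0$. At each node, apply (R3) to advance the three arguments along their threads. The resulting fact has its terms in the next bag, if there is one, and so is present there too. The statement about $\Ne$ is a special case. The statement about $\Fin$ follows by applying (R2) backwards along a path.
\end{pf}

We can now describe the three obstructions.

\begin{definition}[ladder]\label{ladder}
A ladder consists of nodes $c_0,c_1,\ldots$, each a strict prefix of the next, and of terms with subscript $i$ in $B_{c_i}$, which satisfy one of the following lists for all $i$. The facts with subscript $i$ must be present at $c_i$.
\begin{enumerate}
\item[I.] For fixed integers $\alpha,\beta\geq0$ with $\alpha+\beta\leq J$: the facts $\Fin(z_i)$ and $\M_{\alpha+\beta}(a_i,b_i,y_i)$, and
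\begin{gather*}
m_i\rs m_{i+1},\qquad z_{i+1}\rs z_i,\qquad y_{i+1}\rs z_i,\\
W(a_i,m_{i+1})\geq\alpha,\qquad W(b_{i+1},\ov{m_i})\geq\beta.
\end{gather*}
\item[II.] The facts $\Ne(m_i)$, $\Fin(z_i)$ and $\M_0(\ov{m_i},\ov{m_i},z_i)$, and
\[
W(m_i,m_{i+1})\geq1,\qquad z_{i+1}\rs z_i.
\]
\item[III.] The facts $\Ne(m_i)$, $\Ne(b_i)$ and $b_i\to_0\ov{m_i}$, and
\[
W(m_i,m_{i+1})\geq1,\qquad b_i\rs b_{i+1}.
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{sound}
The diagram tree of true facts of an assignment in a digital space has no ladder.
\end{lemma}
\begin{pf}
Identify terms with their values. Then $W(\ell,m)\geq j$ implies $\ell^{+j}\subseteq m$.

In a ladder of kind I, the sets $m_i$ increase. For $i\geq1$, the walk given by the $\M$ fact contains a cell $p_i$ within distance $\alpha$ of $a_i$ and within distance $\beta$ of $b_i$. Hence $p_i\in m_{i+1}\setminus m_{i-1}$, and $p_1,p_3,p_5,\ldots$ are distinct. But $p_i\in y_i^{+J}\subseteq z_0^{+J}$, which is finite.

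In kinds II and III, we have $m_0\neq\emptyset$ and $m_i\supseteq m_0^{+i}$. So $m_i$ eventually contains any given finite set. In kind II, however, every $m_i$ misses a cell of the finite set $z_0^{+J}$. In kind III, every $m_i$ misses all cells of the nonempty set $b_0$.
\end{pf}

For the converse, fix a \emph{regular diagram tree without ladders} until the end of this section.

\begin{lemma}[pumping]\label{pumping}
Let $c$ be a strict prefix of $c'$, with the same subtree at both nodes. Then none of the lists of Definition \ref{ladder} holds for a single step from $c$ to $c'$ with the same addresses at both nodes.
\end{lemma}
\begin{pf}
Write $c'=cw$. All nodes $cw^i$ carry the same subtree. By Lemma \ref{threads}, the conditions on a step depend only on the addresses, and on the labels and directions along the tree path. They would therefore hold from $cw^i$ to $cw^{i+1}$ for all $i$, giving a ladder.
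\end{pf}

\begin{definition}[comb]
Consider items, each located at a node. Items $w_1,\ldots,w_s$ form a comb below depth $h$ if there is a branch such that $h<|c_1|<\cdots<|c_s|$, where $c_i$ is the deepest node of the branch that is a prefix of the node of $w_i$.
\end{definition}

A subsequence of a comb is a comb. For $i<i'$, the tree path from the node of $w_i$ to that of $w_{i'}$ visits $c_i,\ldots,c_{i'}$ in order. The tree path from the node of $w_i$ to any $c_{i'}$ visits $c_i$. The tree path from the node of $w_i$ to a node of depth at most $h$ visits $c_i,\ldots,c_1$ in order.

\begin{lemma}\label{comb}
For all $b,h,s$, every sufficiently large finite set of items, with at most $b$ items per node, contains a comb of length $s$ below depth $h$.
\end{lemma}
\begin{pf}
Start at the root, and always move to a child whose subtree contains the most items. If the number of items in the current subtree changes from $N$ to $N'$, then $N\leq kN'+b$. This number eventually reaches $0$. So the number of strict decreases tends to infinity with the size of the set. Each strict decrease supplies an item that leaves the branch at the current node. Discard the at most $h+1$ items obtained at depth at most $h$.
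\end{pf}

\begin{definition}[pool]
The pool $P_h$ consists of the demands at depth at most $h$, and of the demands with an end $\ell$ such that $\ell\rs x$ for some variable $x$ with $\Fin(x)$ in a bag of depth at most $h$.
\end{definition}

The pools increase with $h$, and every demand belongs to some pool. A pool may be infinite, but we will meet all its demands using finitely many cells. The next lemma bounds how far apart these cells have to be.

\begin{lemma}[separation]\label{separation}
For every $h$, there is $H_h\in\mathbb N$ such that $W(\ell,\ov{\ell'})\leq H_h$ whenever $\ell$ and $\ell'$ are ends of demands in $P_h$.
\end{lemma}
\begin{pf}
Suppose not. As arrows have weight at most $J$, there are such ends, and paths from $\ell$ to $\ov{\ell'}$, with arbitrarily many arrows of positive weight.

By (R4) and Lemma \ref{transport}, each term $m$ on such a path satisfies $\Ne(m)$ and $\Ne(\ov m)$. By (R2) and Lemma \ref{threads}, it follows that $W(m,m)<1$. So the arrows of positive weight on the path are distinct. Locate each at a node whose diagram contains it.

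By Lemma \ref{comb}, these arrows contain arbitrarily long combs $f_1,\ldots,f_s$ below depth $h$, with nodes $c_1,\ldots,c_s$. Passing to a monotone subsequence, we may assume that the $f_i$ occur on the path in this order or in the opposite order. In the latter case, replace the path by its contrapositive, which runs from $\ell'$ to $\ov\ell$, and exchange the names $\ell$ and $\ell'$. So we may assume the former.

For $i<s$, Lemma \ref{threads} gives a term $m_i\in B_{c_i}$ lying on a path from the head of $f_i$ to the tail of $f_{i+1}$. Thus
\[
\Ne(m_i),\qquad \ell'\rs\ov{m_i},\qquad W(m_i,m_{i'})\geq1\quad(i<i'<s).
\]
Let $w'\in P_h$ be a demand with end $\ell'$, and let $v'$ be its node. The indices $i<s$ for which $c_i$ is a prefix of $v'$ form an initial segment $I$. Let $I'$ consist of the remaining indices below $s$. If $R$ is the number of distinct subtrees, we can take $s$ so large that $I$ or $I'$ has more than $R(2|U|)^2$ elements.

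\emph{Case 1: $I$ is that large.} Then $|v'|>h$. So some end $\ell''$ of $w'$ satisfies $\ell''\rs x$, where $\Fin(x)$ and $x$ lies in a bag of depth at most $h$. A thread from $\ell''$ to $x$ gives terms $z_i\in B_{c_i}$, for $i\in I$, with
\[
\ell''\rs z_{i'}\rs z_i\rs x\quad(i\leq i').
\]
By (R4), $\M_0(\ell',\ell',\ell'')$ is present at $v'$. Lemma \ref{transport} gives $\M_0(\ov{m_i},\ov{m_i},z_i)$ and $\Fin(z_i)$ at $c_i$. Two indices in $I$ have the same subtree and the same addresses of $m_i$ and $z_i$. They form a step of kind II, contrary to Lemma \ref{pumping}.

\emph{Case 2: $I'$ is that large.} The tree path from $v'$ to $c_{s-1}$ visits the nodes $c_i$, $i\in I'$, in increasing order. A thread from $\ell'$ to $\ov{m_{s-1}}$ gives terms $b_i\in B_{c_i}$ with
\[
\ell'\rs b_i\rs b_{i'}\rs\ov{m_{s-1}}\rs\ov{m_i}\quad(i\leq i').
\]
Hence $\Ne(b_i)$ and $b_i\to_0\ov{m_i}$ are present at $c_i$. Two indices in $I'$ have the same subtree and the same addresses of $m_i$ and $b_i$. They form a step of kind III, again contrary to Lemma \ref{pumping}.
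\end{pf}

We next determine which demands can share a pair of cells.

\begin{definition}[clash]
Two demands $(v,\ell_1,\ell_2,j)$ and $(v',\ell'_1,\ell'_2,j)$ of the same length clash if
\[
W(\ell_\sigma,\ov{\ell'_\tau})\geq e_j(\sigma,\tau)
\quad\text{for some }\sigma,\tau\in\{1,2\}.
\]
\end{definition}

This relation is symmetric. No demand clashes with itself. For $\sigma\neq\tau$, this follows from Lemma \ref{threads} and the definition of a demand. For $\sigma=\tau$, it follows from Lemma \ref{threads} and (R2) if $\ell_\sigma$ is positive, and from the absence of paths from negative to positive terms otherwise. So clashes define a simple graph on each pool.

\begin{lemma}[cliques]\label{cliques}
For every $h$, the cliques of the clash graph on $P_h$ have bounded size.
\end{lemma}
\begin{pf}
Suppose not. By Lemma \ref{comb}, there are arbitrarily long combs $w_1,\ldots,w_s$ below depth $h$ consisting of pairwise clashing demands of $P_h$. Let $c_1,\ldots,c_s$ be the nodes of such a comb, $j$ the common length of its demands, and $\ell^i_1,\ell^i_2$ the ends of $w_i$.

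For each $i$, list the terms of $B_{c_i}$ in a fixed order of addresses, followed by $\ell^i_1,\ell^i_2$. Colour a pair $i<i'$ by the table of values $\min(W,J)$ between the entries of the two lists, in both directions. The number of colours is bounded independently of $s$. By regularity and Ramsey's theorem, we may assume that $s=2|U|+3$, that all $c_i$ carry the same subtree, and that all pairs have the same colour. We refer to the last property as homogeneity.

Since $w_1$ and $w_s$ clash, there is a thread of weight $e=e_j(\sigma,\tau)$ from $\ell^1_\sigma$ to $\ov{\ell^s_\tau}$, for some $\sigma,\tau$. It passes through the bags of $c_2,\ldots,c_{s-1}$, so it uses the same address at two of them, say $c_p$ and $c_q$ with $p<q$. For every $i$, let $m_i$ be the term with this address at $c_i$. Splitting the thread at $m_q$ gives $\alpha_0,\beta_0\geq0$ with $\alpha_0+\beta_0=e$ and
\[
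m_p\rs m_q,\qquad W(\ell^1_\sigma,m_q)\geq\alpha_0,\qquad W(\ell^s_\tau,\ov{m_q})\geq\beta_0.
\]
By homogeneity,
\begin{equation}\label{eqm}
m_1\rs m_2,\qquad W(\ell^2_\sigma,m_3)\geq\alpha_0,\qquad W(\ell^2_\tau,\ov{m_1})\geq\beta_0.
\end{equation}

The demand $w_s$ is deeper than $h$. So there is a thread from one of its ends $\ell^s_\rho$ to a variable $x$ with $\Fin(x)$ in a bag of depth at most $h$. This thread passes through the bags of $c_{s-1},\ldots,c_1$ and repeats an address there. For every $i$, let $z_i$ be the term with that address at $c_i$. By Lemma \ref{transport}, the equality of the subtrees and homogeneity,
\begin{equation}\label{eqz}
\Fin(z_i)\text{ for all }i,\qquad z_2\rs z_1,\qquad \ell^2_\rho\rs z_1.
\end{equation}

The three relations in (\ref{eqm}) and (\ref{eqz}) that start at ends of $w_2$ have threads passing through $c_2$. Split these threads there. We obtain $a_2,b_2,y_2\in B_{c_2}$, $0\leq\alpha\leq\alpha_0$ and $0\leq\beta\leq\beta_0$ such that
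\begin{align*}
W(\ell^2_\sigma,a_2)&\geq\alpha_0-\alpha, & W(a_2,m_3)&\geq\alpha,\\
W(\ell^2_\tau,b_2)&\geq\beta_0-\beta, & W(b_2,\ov{m_1})&\geq\beta,\\
\ell^2_\rho&\rs y_2, & y_2&\rs z_1.
\end{align*}
By (R4), $\M_e(\ell^2_\sigma,\ell^2_\tau,\ell^2_\rho)$ is present at the node of $w_2$. By Lemma \ref{transport}, $\M_{\alpha+\beta}(a_2,b_2,y_2)$ is present at $c_2$.

Let $a_1,b_1,y_1$ have the same addresses at $c_1$. The corresponding $\M$ fact is present there, and homogeneity gives $W(a_1,m_2)\geq\alpha$. We now have a step of kind I from $c_1$ to $c_2$, contrary to Lemma \ref{pumping}.
\end{pf}

A finite graph has \emph{rank-width} at most $r$ if its vertices are the leaves of a tree of maximum degree at most three in which, for each edge, the adjacency matrix between the leaves on its two sides has rank at most $r$ over the two-element field. We use two published results:
\begin{itemize}
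\item For every $r$ and $s$, the finite graphs of rank-width at most $r$ and clique number at most $s$ have bounded chromatic number (Dvo\v{r}\'ak and Kr\'al' \cite{DK}).
\item For finite $c$, a graph is $c$-colourable if all its finite subgraphs are (de Bruijn and Erd\H{o}s \cite{BE}).
\end{itemize}

\begin{lemma}[colouring]\label{colouring}
Each pool $P_h$ can be partitioned into finitely many classes, each consisting of demands of one length, no two of which clash.
\end{lemma}
\begin{pf}
There are only $J+1$ lengths. By Lemma \ref{cliques} and the two results above, it suffices to bound the rank-width of the clash graph on finite sets $X\subseteq P_h$.

Take a finite subtree of $K^*$ containing the nodes of $X$, and attach each demand of $X$ as a leaf to its node. Replace each node of large degree by a tree of maximum degree three, and prune the parts without demands. Every edge of the resulting tree splits $X$ into sets $X_1,X_2$ with the following property: some original node $v$ lies on the tree path between the nodes of any $w\in X_1$ and any $w'\in X_2$.

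Let $\ell$ be an end of $w$, $\ell'$ an end of $w'$, and $0\leq e\leq J$. By Lemma \ref{threads}, $W(\ell,\ov{\ell'})\geq e$ holds exactly when
\[
W(\ell,m)\geq\alpha\quad\text{and}\quad W(m,\ov{\ell'})\geq e-\alpha
\quad\text{for some }m\in B_v,\ 0\leq\alpha\leq e.
\]
So the row of $w$ in the adjacency matrix is determined by its length and by the values $\min(W(\ell,m),J)$, for its two ends $\ell$ and all $m\in B_v$. There are at most $(J+1)(J+2)^{4|U|}$ distinct rows, which bounds the rank.
\end{pf}

\begin{theorem}[realisation]\label{realisation}
A regular diagram tree without ladders can be realised in every digital space.
\end{theorem}
\begin{pf}
We first choose cells for the demands, in stages $h=0,1,\ldots$. At stage $h$, partition $P_h\setminus P_{h-1}$, with $P_{-1}=\emptyset$, into finitely many classes as in Lemma \ref{colouring}. For every node $v$ with $|v|\leq h$ and every variable $x\in B_v$ without $\Fin(x)$, add an \emph{extra} class holding a new copy of $(v,x,x,0)$. This is a demand by (R2), and it lies in $P_h$.

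Treat the finitely many classes of stage $h$ one after another. For a class of length $j$, choose cells $p_1,p_2$ at distance exactly $j$ from each other, both at distance greater than $H_h$ from all cells chosen before. This is possible because only finitely many cells are within distance $H_h+j$ of the earlier ones. For every demand in the class, with ends $\ell_1,\ell_2$, create the \emph{tokens} $(p_1,\ell_1)$ and $(p_2,\ell_2)$.

Any two tokens $(p,\ell)$ and $(p',\ell')$, equal or not, satisfy
\begin{equation}\label{apart}
\dist(p,p')>W(\ell,\ov{\ell'}).
\end{equation}
Within a class, this is the absence of clashes. For different classes, it follows from Lemma \ref{separation}, applied at the stage of the class treated later.

For each term $m$, define
\[
F(m)=\{q\in V:\ \dist(p,q)\leq W(\ell,m)\text{ for some token }(p,\ell)\}.
\]
If $m\to_jm'$, then $F(m)^{+j}\subseteq F(m')$. Also, $F(m)$ and $F(\ov m)$ are disjoint. Indeed, a common cell would give tokens $(p,\ell)$ and $(p',\ell')$ with
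\[
\dist(p,p')\leq W(\ell,m)+W(\ell',\ov m)=W(\ell,m)+W(m,\ov{\ell'})\leq W(\ell,\ov{\ell'}),
\]
contrary to (\ref{apart}).

Give each variable $x$ the value $F(x)$. Then the value of every term $m$ contains $F(m)$. In particular, for every token $(p,\ell)$, the cell $p$ lies in the value of $\ell$. The demands $(v,x,x,0)$ show that the values of variables are nonempty.

\emph{Arrows.} By contraposition, it suffices to consider arrows starting at a variable $x$. If $x\to_jm$ is present, then $F(x)^{+j}\subseteq F(m)$, so it is true. If it is absent at $v$, then the tokens of the demand $(v,x,\ov m,j)$ show that it is false.

\emph{Finiteness.} If $\Fin(x)$ is absent, the extra classes put infinitely many cells in $F(x)$. Suppose that $\Fin(x)$ is present at a node $v$ of depth $h$, and consider a token $(p,\ell)$ with $\ell\rs x$. By Lemma \ref{transport}, it does not come from an extra class. Its demand lies in $P_h$, so $p$ is one of the finitely many cells chosen at stages $0,\ldots,h$. By (R2), $(v,x,\ov x,1)$ is a demand in $P_h$. Lemma \ref{separation} therefore gives $W(\ell,x)\leq H_h$. So $F(x)$ lies within distance $H_h$ of a finite set, and is finite.
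\end{pf}

\section{The emptiness problem of an alternating automaton over a digital space}

We now combine a run with a diagram tree. The resulting object makes no reference to a particular digital space.

\begin{definition}[certificate]
A certificate for $A$ labels each node $v$ with a subset of $N_P$, a diagram, and sets $Q_v$ and $S_v(q)$, subject to the following conditions. The diagrams form a diagram tree. Conditions 1--3 of Definition \ref{run} hold, with the truth of tests read from the label. The certificate is good if its diagram tree has no ladder and all its infinite traces satisfy the parity condition.
\end{definition}

We use two standard results. A nondeterministic B\"uchi word automaton with $r$ states has an equivalent deterministic parity automaton with $2^{O(r\log r)}$ states and $O(r)$ priorities. Its states have descriptions of polynomial size, from which successors and priorities can be computed in polynomial time \cite{Piterman}. A parity game with $N$ positions and $c$ priorities is positionally determined and can be solved in time $N^{O(c)}$ \cite{EJ,Zielonka}.

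\begin{lemma}\label{certificates}
The existence of a good certificate is decidable in time $2^{n^{O(1)}}$, and in polynomial space if $k=1$. If there is one, then there is one with at most $2^{n^{O(1)}}$ distinct subtrees.
\end{lemma}
\begin{pf}
A label has a description of polynomial size. The conditions on a certificate concern the root, a single node, or a node and one child. Each can be checked in polynomial time.

Describe a branch by its sequence of labels and directions. Call it bad if it carries a ladder or a trace violating the parity condition. A certificate is good exactly when it has no bad branch. We claim that a nondeterministic B\"uchi word automaton with polynomially many states recognises the bad branches.

To find a violating trace, the automaton follows the trace and guesses an odd priority. It checks that this priority occurs infinitely often and is eventually never exceeded.

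To find a ladder, it guesses the kind and, for kind I, the numbers $\alpha,\beta$. It waits until $c_0$, guesses the terms there and checks their facts. By Lemma \ref{threads}, each step of the ladder is witnessed by at most five threads along the branch. Taking contrapositives makes all of them run downwards. For each thread, the automaton stores the current address and the weight accumulated so far, which is at most $J$. On guessing that it has reached the next $c_i$, it guesses the new terms, checks their facts, and checks that the threads end at the required terms with the required weights. It then starts the next threads and visits an accepting state. This needs $O(|U|^5J^7)$ states. Since $J$ is written in unary, the claim follows.

Determinise and complement this automaton. Consider the game in which Builder chooses a label compatible with the previous label and direction, and Pathfinder then chooses a direction. Builder loses if she has no legal label. She wins an infinite play if the branch is not bad. Her winning strategies yield good certificates, and conversely.

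Recording the state of the deterministic automaton turns this into a parity game with $2^{n^{O(1)}}$ positions and $n^{O(1)}$ priorities. It can be solved in time $2^{n^{O(1)}}$. Under a positional winning strategy, the subtree at a node is determined by the current position, which gives the bound on subtrees.

If $k=1$, Pathfinder has no choice. It suffices to guess, one position at a time, a path to a cycle whose largest priority is even. This takes nondeterministic polynomial space, and hence polynomial space by Savitch's theorem.
\end{pf}

\begin{theorem}[regular runs]\label{regular}
For an alternating parity automaton $A$ of size $n$, the following are equivalent:
\begin{enumerate}
\item $L_G(A)\neq\emptyset$ for some digital space $G$.
\item $A$ has a good certificate.
\item For every digital space $G$, some input tree over $G$ has an accepting run of $A$ with at most $2^{n^{O(1)}}$ distinct subtrees.
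\end{enumerate}
\end{theorem}
\begin{pf}
Given an accepted tree, label each node with its primitive concepts, its true facts and its part of an accepting run. By Lemma \ref{sound}, this certificate is good. So 1 implies 2.

Assume 2, and take the regular good certificate given by Lemma \ref{certificates}. Realise its diagram tree in $G$ by Theorem \ref{realisation}, and keep its primitive concepts. Every test then has the truth value recorded in the certificate. Hence the sets $Q_v$ and $S_v(q)$ form an accepting run, which proves 3.

Finally, 3 clearly implies 1.
\end{pf}

\begin{theorem}[emptiness]\label{main}
Let $G$ be a digital space. The emptiness problem of alternating parity automata over $D_G$, with distance constants written in unary, is \EXP-complete. For $k=1$, it is \PSP-complete. The lower bounds already hold for nondeterministic B\"uchi automata that use only $\rel{EQ}$ and its negation, with $k=2$ and $k=1$ respectively.
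\end{theorem}
\begin{pf}
The upper bounds follow from Theorem \ref{regular} and Lemma \ref{certificates}.

The lower bounds use a standard simulation. Alternating polynomial space equals \EXP\ \cite{CKS}. Take an alternating machine with a binary tape of polynomial length $p$. Assume that all its computations halt, and that each nonfinal configuration has two successors.

Use features $g_0,\ldots,g_p$, and let tape cell $i$ hold $0$ exactly when $g_i=g_0$. The state of the automaton records the state of the machine and the head position $i$. A machine transition is carried out in direction $d$ by a conjunction that tests the scanned bit, requires $\rel{EQ}(g_{i'},dg_{i'})$ for all $i'\neq i$, sets the new bit by $\rel{EQ}(dg_i,dg_0)$ or its negation, and moves to the new state.

At an existential configuration, the automaton chooses one transition and carries it out in both directions. At a universal configuration, it carries out the two transitions in the two directions. The initial state also fixes the input. Accepting configurations lead to a state that accepts everything, and rejecting ones have no transition. All priorities are $2$.

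An accepted tree describes an accepting computation. Conversely, an accepting computation gives an accepted tree using any two distinct regions. With a deterministic machine and one direction, the same construction gives \PSP-hardness.
\end{pf}

\begin{corollary}
Language inclusion between the automata of Theorem \ref{main}, over the same directions, concepts and features, is \EXP-complete. The answer is the same for all digital spaces.
\end{corollary}
\begin{pf}
By determinacy, an automaton is complemented by exchanging $\wedge$ with $\vee$ and true with false, negating the tests, and adding one to the priorities. Intersection is obtained by conjoining the initial transitions. So inclusion reduces to emptiness, independently of $G$. Emptiness is inclusion in the empty language.
\end{pf}

\begin{remark}\label{isli}
The lower bound needs only equality, its negation and two distinct objects. It thus applies to the automata of \cite{Isli}, and the polynomial space bound stated there would imply $\PSP=\EXP$.

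The algorithm of \cite{Isli} also identifies the variables at a leaf of its finite tree with those at the corresponding back node. For the automaton that requires $\rel{NTPP}(g,d_1g)$ at every node, this creates an $\rel{NTPP}$ cycle, and the algorithm answers ``empty''. Yet growing balls give an accepted input. In Theorem \ref{regular}, the run is regular but the regions need not repeat.
\end{remark}

\begin{remark}\label{naturals}
Emptiness over $(\mathbb N,<,=)$ is a special case of Theorem \ref{main}. Write the constraints positively with $<$ and $=$, replace these by $\rel{NTPP}$ and $\rel{EQ}$, and require all regions to be finite. For a fixed cell $o$, the maps $r\mapsto\{o\}^{+r}$ and $X\mapsto|X|$ translate accepted trees in the two directions.
\end{remark}

The domain $D_G$ can say that a region grows by at least one layer of cells. Allowing it to say ``at most one layer'' as well destroys decidability.

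\begin{proposition}
For every digital space, adding the predicate $Y\subseteq X^{+1}$ makes emptiness undecidable, already for nondeterministic B\"uchi automata with $k=1$.
\end{proposition}
\begin{pf}
Together with $\In_1$, the new predicate expresses $Y=X^{+1}$. We simulate a two-counter machine started with both counters zero. Give each counter two features, initially equal to one finite region $X$. Values $X^{+r}$ and $X^{+r'}$ represent the number $r-r'$. An increment dilates the first feature, and a decrement, made only after a nonzero test, dilates the second. Other features are copied. The sets $X^{+r}$ strictly increase with $r$, so a counter is zero exactly when its two features are equal. The halting instruction leads to a state that accepts everything, and this is the only state of priority $2$. The automaton is nonempty exactly when the machine halts.
\end{pf}

\section{Conclusion and future work}

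Over infinite, connected, locally finite graphs, emptiness of alternating parity automata with RCC8, boundedness and unary-coded distance constraints is \EXP-complete, and \PSP-complete on words. One algorithm serves all these spaces, and regular runs of at most exponential size suffice.

Two extensions are left open. With distance constants in binary, the word automaton that detects ladders of kind I is no longer of polynomial size, so our construction does not give an \EXP\ bound. Also, the regions we construct are in general disconnected. Requiring connected regions would call for a different realisation theorem.

\end{document}
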